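# Troubleshooting: tight time bounds for an optimal strategy under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a single-fault troubleshooting model with $a$ actions and $q$ yes/no questions, an optimal strategy can be found by dynamic programming over $2^a3^q$ states of evidence. We show that no exact method is exponentially faster in the worst case, unless the Strong Exponential Time Hypothesis (SETH) fails. This holds for every mix of actions and questions, even with one action. With $d$ answers per question the base 3 becomes $d+1$. For error-free questions the tight bound is $2^{a+q}$ instead. It follows, under SETH, that the exponent $\log_2 3$ is optimal for computing a decision tree of least test cost plus error from a table of class probabilities. The results concern the exact optimum, with probabilities and costs written in binary.

## 1 Introduction

A troubleshooting model [6] relates the possible *faults* of a device to *actions*, which may repair it, and to *questions*, which give information about the fault. Vomlelová and Vomlel [14] proved that finding a cheapest repair strategy is NP-hard. They compute one by searching the *coalesced decision tree*, which has a node for every state of evidence, and they use a lower bound to prune this search.

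We ask whether pruning, or any other idea, can lower the exponent of the worst-case running time. A small example shows where the difficulty lies.

### 1.1 Three questions example

Consider three questions whose answers $X_1,X_2,X_3\in\{+1,-1\}$ are independent and equally likely. There are 8 joint outcomes but 27 states of evidence, since a question may also remain unasked.

The third state of a question seems to add nothing. The conditional expectation of any quantity with $X_1$ unasked is the average of its values with $X_1=+1$ and $X_1=-1$. So no conditional expectation can tell, at every evidence, whether $X_1$ has been asked. One might hope that an algorithm needs to examine only two states per question.

Now suppose we need to know only whether some answer is $+1$. We ask until the first $+1$, and all orders are equally good. Among the possible final states are the six with one $+1$, one $-1$ and one unasked question. On these six,

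$$E[-X_1(X_2+X_3)\mid \mathbf e]=\begin{cases}1&\text{if } X_1\text{ was asked},\\0&\text{otherwise.}\end{cases}$$

Thus the third state becomes visible once the sum of the observed answers is known. Our reduction combines these two effects: a tie between many strategies, and a prescribed sum.

### 1.2 Troubleshooting task specification

Exactly one fault $F\in\mathcal F$ is present, with prior probability $p(F)$. There are $a$ actions, with outcomes *yes* (the device is repaired) and *no*, and $q$ questions, with answers in $\{1,\dots,d\}$. Here $d\ge2$ is a constant. Actions and questions are called *steps*.

The outcomes of the steps are independent given the fault, and are specified by tables $p(S=v\mid F)$. A question is *error-free* if its table contains only zeros and ones. Each step $S$ has a cost $c_S>0$ and is performed at most once. All numbers are rational and written in binary, and $|I|$ denotes the length of the input.

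A *strategy* $\mathbf s$ is a decision tree of steps. A session ends when an action succeeds, or when the strategy gives up and pays $c_{CS}$. An *evidence* $\mathbf e$ consists of a set of failed actions and the answers to a set of questions. We identify each node of a strategy, other than a success leaf, with its evidence.

**Definition 1** The *expected cost of repair* is

$$ECR(\mathbf s)=\sum_{\text{step nodes }\mathbf e}c_{\mathbf s(\mathbf e)}\,p(\mathbf e)+c_{CS}\sum_{\text{give-up leaves }\mathbf e}p(\mathbf e),$$

where $\mathbf s(\mathbf e)$ is the step chosen at $\mathbf e$. Its minimum over all strategies is $ECR^\star$. The *troubleshooting task* is to decide, for a given model and a rational $K$, whether $ECR^\star<K$.

An algorithm that outputs $ECR^\star$, or writes out an optimal tree, solves this task at the price of a polynomial factor. The following upper bounds are standard.

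**Lemma 1** *The task can be solved in time $2^a(d+1)^q|I|^{O(1)}$. If all questions are error-free, time $2^{a+q}|I|^{O(1)}$ suffices.*

**Proof.** Let $U(\mathbf e)$ be $p(\mathbf e)$ times the optimal remaining cost at $\mathbf e$. Then $ECR^\star=U(\emptyset)$ and

$$U(\mathbf e)=\min\Big\{c_{CS}\,p(\mathbf e),\ \min_A\big[c_Ap(\mathbf e)+U(\mathbf e,A=no)\big],\ \min_Q\big[c_Qp(\mathbf e)+\sum_vU(\mathbf e,Q=v)\big]\Big\},\tag{1}$$

where $A$ and $Q$ range over unused steps. There are $2^a(d+1)^q$ evidences. All values are multiples of $1/\Delta$, where $\Delta$ is the product of the denominators in the input, so they have polynomial length.

With error-free questions, an evidence of positive probability is determined by a fault and a set of steps. A depth-first search with memory therefore evaluates at most $|\mathcal F|\,2^{a+q}$ of them. □

**Definition 2** A *mix* is an integer function $a(t)$ with $1\le a(t)\le t$, computable in time polynomial in $t$. A model has this mix if it has $a(t)$ actions, where $t$ is its total number of steps.

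Examples are $a(t)=1$, $a(t)=\lceil t/2\rceil$ and $a(t)=t$.

### 1.3 Earlier work and the present results

Further variants of troubleshooting were proved NP-hard in [13], and hard to approximate in [9]. Hardness results for choosing observations in graphical models are given in [8]. Heuristic search for optimal strategies is studied in [2, 11, 14]. These works do not determine the base of the exponential, and we know of no earlier work that does.

Section 3.2 of [14] gives the cost of the search with memory as $O(2^{a+q})$. By Lemma 1 this is right, up to a polynomial factor, for error-free questions. We show that under SETH no algorithm attains it in general.

SETH [7] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$. Under this hypothesis both exponents in Lemma 1 are optimal for every mix (Theorems 1 and 2). Section 4 gives consequences for heuristic search and for decision trees computed from a table.

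Two tools are borrowed. Packing groups of Boolean variables into variables with a larger domain is a standard step in SETH reductions [10]. Writing a symmetric function as a short sum of products by interpolation is Ben-Or's trick (see [12]). Theorem 2 is a short deduction from a theorem of Cygan et al. [4]. The main contribution is Theorem 1.

## 2 Complexity with noisy questions

We reduce from the following problem, in which $d$ and $w$ are constants.

> **Pattern avoidance:** There are variables $x_1,\dots,x_m\in\{1,\dots,d,*\}$ and $y_1,\dots,y_r\in\{0,1\}$, a list $\mathcal T$ of patterns, and an integer $b$ with $0\le b\le|\mathcal T|$. A pattern prescribes the values of at most $w$ variables. An assignment is *good* if it matches at most $b$ entries of the list. Is there a good assignment?

### 2.1 Reduction

Write the indices $1,\dots,m$ in binary. Let $\mathcal B$ be the family of index sets obtained by prescribing at most $w$ bits. It contains the set of all indices, and $|\mathcal B|\le(\log (m+2))^{O(1)}$.

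Any $w$ or fewer distinct indices can be told apart on fewer than $w$ bit positions: add positions one at a time, each separating two indices that still agree. Hence, for each pattern $\tau$, we can fix pairwise disjoint sets $B(\tau,j)\in\mathcal B$ with $j\in B(\tau,j)$, one for each variable $x_j$ of $\tau$.

A *profile* consists of an integer $h$ and numbers $\mu_B\in\{0,\frac1d,\frac2d,\dots,|B|\}$ for $B\in\mathcal B$. We require $1\le h\le m$, except that $h=0$ when $m=0$. An assignment *has* this profile if exactly $h$ of the $x_j$ equal 1 and, for every $B$,

$$|\{j\in B:x_j=1\}|+\tfrac1d\,|\{j\in B:x_j=*\}|=\mu_B.\tag{2}$$

We write $\mu$ for the number assigned to the set of all indices.

Given an instance and a profile, we build a model with questions $Q_0,\dots,Q_m$ and actions $A_0,\dots,A_r$. Let $p_0$ be the uniform distribution on their $\Omega=d^{m+1}2^{r+1}$ joint outcomes, and let $E_0$ be its expectation. Square brackets around a statement denote its indicator.

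An evidence *encodes* the following assignment. For $j\ge1$, $x_j$ is the answer to $Q_j$, or $*$ if $Q_j$ is unasked. For $i\ge1$, $y_i=1$ exactly when $A_i$ has been performed.

We define several functions of the joint outcome.

- **Counts.** Put $N_B=\sum_{j\in B}[Q_j=1]$ and $N=\sum_{j=1}^m[Q_j=1]$.

- **Patterns.** Let $\Psi_\tau$ be the product of one factor for each prescription of $\tau$, as in Table 1, where $B=B(\tau,j)$.

| Prescription | Factor |
|---|---|
| $x_j=*$ | $\frac{d^2}{d-1}[Q_j=1](N_B-\mu_B)$ |
| $x_j=v\ne *$ | $[Q_j=v]-\frac{d}{d-1}[Q_j=1](N_B-\mu_B)$ |
| $y_i=1$ | $2[A_i=no]-1$ |
| $y_i=0$ | $2[A_i=yes]$ |

Table 1: Factors of $\Psi_\tau$

- **Penalties.** Put
$$D=d^2(N-\mu)^2-d(d-1)(N-h),\qquad D_B=d^2\big((N_B-\mu_B)^2-N_B(N-\mu)\big).$$

- **Score.** Put
$$H=[N\ge h]\Big(b+\tfrac12-\sum_{\tau\in\mathcal T}\Psi_\tau-M_1\sum_{B\in\mathcal B}D_B-M_2D\Big),$$
where $M_1=b+1+|\mathcal T|(2dm+2)^w$ and $M_2=M_1(1+2d^2m^2|\mathcal B|)$.

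Every factor in Table 1 has absolute value at most $2dm+2$, and $|D|,|D_B|\le2d^2m^2$. Therefore

$$\Big|b+\tfrac12-\sum_\tau\Psi_\tau\Big|<M_1,\qquad\Big|b+\tfrac12-\sum_\tau\Psi_\tau-M_1\sum_BD_B\Big|<M_2,\tag{3}$$

and $|H|\le M_3:=M_2(1+2d^2m^2)$.

The model is now specified as follows.

- Set $\gamma=1/(8\Omega(m+1))$ and $\theta=\gamma/(8\Omega M_3)$.
- Set $f=[N<h]$, $\zeta=d\,[Q_0=1]-1$ and $G=f\zeta+\theta H$. Note that $|G|\le d$.
- Let $\sigma=+1$ if $A_0=yes$ and $\sigma=-1$ otherwise. The joint distribution of the outcomes is
$$p=p_0\cdot(1+\eta\,\sigma G),\tag{4}$$
where $0<\eta\le\gamma/(8\Omega d)$ is chosen in Lemma 2.
- Every action costs 1, and $c_{CS}=2$. Question $Q_0$ costs $\eta/4$, and every other question costs $\eta\gamma$.

The term $f\zeta$ forces a good strategy to find out whether $N\ge h$, but leaves the order of the questions free. The much smaller term $\theta H$ rewards stopping at an evidence that encodes a good assignment.

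### 2.2 The faults

**Lemma 2** *In polynomial time one can compute a rational $\eta$ with $0<\eta\le\gamma/(8\Omega d)$ and a single-fault model whose joint distribution of outcomes is (4).*

**Proof.** Call a function *simple* if it is a product $\prod_S\varphi_S$ over the steps, where $\varphi_S$ depends only on the outcome of $S$ and has rational values in $[0,1]$. A product of simple functions is simple.

A function of one step is a linear combination of at most $d$ indicators. A function of one count $N_B$ is a linear combination of the $m+1$ simple functions

$$\Big(\frac{i}{m+1}\Big)^{N_B},\qquad i=1,\dots,m+1,$$

with coefficients found by solving a Vandermonde system.

Now $\sigma G$ is a sum of polynomially many terms, each a product of $O(w)$ functions of these two kinds. So in polynomial time we obtain $\sigma G=\sum_i\alpha_i\Phi_i$ with every $\Phi_i$ simple. Put

$$\eta=\min\Big\{\frac{\gamma}{8\Omega d},\ \frac1{1+\sum_i|\alpha_i|}\Big\}.$$

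Then

$$1+\eta\sigma G=\Big(1-\eta\sum_{\alpha_i<0}|\alpha_i|\Big)+\eta\sum_{\alpha_i>0}\alpha_i\Phi_i+\eta\sum_{\alpha_i<0}|\alpha_i|(1-\Phi_i).$$

Each $1-\Phi_i$ is a sum of simple functions, by the identity

$$1-\prod_{l}\varphi_l=\sum_l(1-\varphi_l)\prod_{l'<l}\varphi_{l'}.$$

Hence $p$ is a nonnegative combination of polynomially many product measures. Its total mass is 1, because $\sigma$ has mean zero and is independent of $G$ under $p_0$.

Introduce one fault for each nonzero term. Its prior is the mass of the term, and its tables are the normalized factors. □

### 2.3 Reading the evidence

Call an evidence *high* if $Q_1,\dots,Q_m$ have given at least $h$ answers equal to 1. Call it *low* if they have given at least $m-h+1$ other answers. It is *decided* if it is high or low, which happens exactly when it determines $f$.

**Lemma 3** *If $\mathbf e$ is low, then $E_0[H\mid\mathbf e]=0$. If $\mathbf e$ has exactly $h$ answers equal to 1 among $Q_1,\dots,Q_m$, then $E_0[H\mid\mathbf e]>0$ if and only if $\mathbf e$ encodes a good assignment with the given profile.*

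**Proof.** The first claim follows from the factor $[N\ge h]$. In the second case this factor equals 1.

Throughout the proof we condition on $\mathbf e$, under which the steps remain independent. The left side of (2) equals $E_0N_B$. The variance of $[Q_j=1]$ is $(d-1)/d^2$ if $Q_j$ is unasked, and 0 otherwise.

Let $u$ be the number of unasked questions among $Q_1,\dots,Q_m$. Then $E_0N=h+u/d$ and $\operatorname{Var}N=u(d-1)/d^2$. Consequently

$$E_0D=d^2(E_0N-\mu)^2+u(d-1)-(d-1)u=(d\,E_0N-d\mu)^2.$$

If $E_0N\ne\mu$, this is a positive integer, and (3) gives $E_0H<0$.

Suppose that $E_0N=\mu$. Then $E_0D=0$, and

$$E_0\big(N_B(N-\mu)\big)=\operatorname{Cov}(N_B,N)=\operatorname{Var}N_B.$$

So $E_0D_B=(d\,E_0N_B-d\mu_B)^2$. These are nonnegative integers. If one of them is positive, (3) again gives $E_0H<0$.

In the remaining case the encoded assignment has the given profile, and all penalties have mean zero. For $j\in B$,

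$$E_0\big([Q_j=1](N_B-\mu_B)\big)=\operatorname{Cov}([Q_j=1],N_B)=\frac{d-1}{d^2}\,[x_j=*].$$

Also $E_0[Q_j=v]=[x_j=v]+\frac1d[x_j=*]$. Thus the mean of each factor in Table 1 is the indicator of its prescription. For the last two rows this is immediate.

The factors of $\Psi_\tau$ depend on disjoint sets of steps. So $E_0\Psi_\tau$ is the indicator that $\tau$ is matched, and $E_0H$ equals $b+\frac12$ minus the number of matched patterns. □

### 2.4 Optimal strategies

Run a strategy on outcomes drawn from $p_0$. Let $\hat{\mathbf e}$ be the evidence at which it gives up, or the evidence just before its successful action. Let $\mathcal Z$ be the event that it asks $Q_0$. Define

$$\begin{aligned}
R_1&=E_0\big(f\zeta\,[A_0\text{ is performed}]\big)-\tfrac14\,p_0(\mathcal Z),\\
R_2&=E_0(\text{number of questions asked among }Q_1,\dots,Q_m),\\
R_3&=2E_0\big([A_0\in\hat{\mathbf e}]\,E_0[H\mid\hat{\mathbf e}]\big),\\
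R_4&=\sum_{\text{question nodes }\mathbf e\ni A_0}\frac{c_{\mathbf s(\mathbf e)}}{\eta}\,p_0(\mathbf e)\,E_0[G\mid\mathbf e].
\end{aligned}$$

Here $E_0[H\mid\hat{\mathbf e}]$ means the function $\mathbf e\mapsto E_0[H\mid\mathbf e]$ evaluated at $\hat{\mathbf e}$.

**Lemma 4** *Every strategy satisfies*

$$\frac{2-ECR(\mathbf s)}{\eta}=R_1-\gamma R_2+\theta R_3+\eta R_4,\qquad|\theta R_3+\eta R_4|<\frac{\gamma}{2\Omega}.\tag{5}$$

**Proof.** By (4), $p(\mathbf e)=p_0(\mathbf e)L(\mathbf e)$, where

$$L(\mathbf e)=1-\eta\,[A_0\in\mathbf e]\,E_0[G\mid\mathbf e].$$

Under $p_0$, an action node $\mathbf e$ equals $\hat{\mathbf e}$ with probability $p_0(\mathbf e)/2$. A give-up leaf does so with probability $p_0(\mathbf e)$. Since actions cost 1 and $c_{CS}=2$, these two kinds of nodes together contribute $2E_0L(\hat{\mathbf e})$ to the ECR.

The question nodes contribute $\frac\eta4p_0(\mathcal Z)+\eta\gamma R_2-\eta^2R_4$.

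It remains to substitute $G=f\zeta+\theta H$ in $L(\hat{\mathbf e})$. The function $f\zeta$ does not depend on the outcomes of actions, so

$$2E_0\big([A_0\in\hat{\mathbf e}]\,E_0[f\zeta\mid\hat{\mathbf e}]\big)=2E_0\big(f\zeta\,[A_0\text{ is performed and fails}]\big).$$

Whether $A_0$ is performed does not depend on its own outcome. Hence the right side equals $E_0(f\zeta\,[A_0\text{ is performed}])$. This proves the identity.

Finally, $|R_3|\le2M_3$ and $|R_4|\le d(\frac14+\gamma m)\le d$. Thus $|\theta R_3+\eta R_4|\le\gamma/(4\Omega)+\gamma/(8\Omega)$. □

A *basic strategy* asks $Q_1,\dots,Q_m$ in some fixed order until the evidence is decided. If the evidence is high, it gives up. If it is low, it asks $Q_0$, performs $A_0$ exactly when the answer is 1, and gives up if the device is still faulty.

Every basic strategy has $R_1=R^\star$ and $R_2=T$, where

$$R^\star=\Big(\frac34-\frac1d\Big)p_0(N<h),\qquad T=\sum_{i=0}^{m-1}\Pr\big(i-m+h\le \mathrm{Bin}(i,\tfrac1d)<h\big).$$

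Both numbers can be computed in polynomial time. We complete the reduction by setting

$$K=2-\eta\,(R^\star-\gamma T).$$

**Lemma 5** *Every strategy has $R_1\le R^\star$. If $R_1=R^\star$, then $R_2\ge T$. If both are equalities, then $R_4=0$, and the strategy begins by asking questions among $Q_1,\dots,Q_m$ until the evidence is decided, and asks none of them later.*

**Proof.** The event $\mathcal Z$ does not depend on the answer to $Q_0$. Outside $\mathcal Z$ the whole session does not depend on that answer, so this part contributes zero to $E_0(f\zeta\,[A_0\text{ is performed}])$.

On $\mathcal Z$ we bound $\zeta\,[A_0\text{ is performed}]$ by $\max(\zeta,0)$, whose mean is $1-1/d$. Therefore

$$R_1\le E_0\Big(\big((1-\tfrac1d)f-\tfrac14\big)[\mathcal Z]\Big)\le R^\star.$$

Since $1-1/d>1/4$ and $p_0$ has full support, equality requires $\mathcal Z=\{f=1\}$.

Assume equality. On any path, consider the first node that is not one of the questions $Q_1,\dots,Q_m$.

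- If it asks $Q_0$, then $f=1$ for every completion of its evidence.
- If it gives up or performs an action, then for every completion of the answers the session can end there without $Q_0$. So $f=0$ for every completion.

In both cases the evidence at this node is decided. Thus the strategy begins with questions among $Q_1,\dots,Q_m$ and continues with them at least until the evidence is decided.

The successive answers are independent and uniform, whichever questions are chosen. Hence this initial phase has expected length $T$. Every node has positive probability under $p_0$, so any further question among $Q_1,\dots,Q_m$ makes $R_2>T$.

Finally, a path on which an action precedes $Q_0$ has $f=0$, and so never reaches $Q_0$. When $R_2=T$, no question follows an action, and $R_4=0$. □

**Lemma 6** *If $ECR^\star<K$, then a good assignment exists. If a good assignment with the given profile exists, then $ECR^\star<K$.*

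**Proof.** Suppose that $ECR(\mathbf s)<K$. Then the quantity in (5) exceeds $R^\star-\gamma T$.

For every strategy, $R_1$ is a multiple of $1/(4\Omega)$ and $R_2$ is a multiple of $1/\Omega$. This applies in particular to $R^\star$ and $T$.

If $R_1<R^\star$, the quantity in (5) is less than

$$R^\star-\frac1{4\Omega}+\frac\gamma{2\Omega}<R^\star-\gamma m\le R^\star-\gamma T.$$

If $R_1=R^\star$ and $R_2>T$, it is less than $R^\star-\gamma T-\gamma/(2\Omega)$. Both cases are impossible.

By Lemma 5 we therefore have $R_1=R^\star$, $R_2=T$ and $R_4=0$, whence $R_3>0$. So $E_0[H\mid\hat{\mathbf e}]>0$ for some value of $\hat{\mathbf e}$. By Lemma 5 this evidence is low or has exactly $h$ answers equal to 1. By Lemma 3 it encodes a good assignment.

Conversely, let $(x,y)$ be a good assignment with the given profile. Take the basic strategy that asks first the questions with $x_j\in\{2,\dots,d\}$, then those with $x_j=1$, and then the rest.

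The first group has at most $m-h$ members. So if the answers agree with $x$, the evidence becomes decided exactly at the last question of the second group, and it then encodes $x$. At this one leaf, instead of giving up at once, perform the actions $A_i$ with $y_i=1$, then $A_0$, and then give up.

Since $f=0$ at that leaf, we still have $R_1=R^\star$, $R_2=T$ and $R_4=0$. Every other evidence containing $A_0$ is low and contributes zero to $R_3$. The new give-up leaf encodes $(x,y)$ and contributes a positive amount, by Lemma 3. Hence $ECR<K$. □

*Remark.* If $m=0$, then $f=0$, the function $G$ does not depend on $Q_0$, and the strategy just constructed does not ask it. So Lemma 6 remains true when $Q_0$ is deleted. This covers models without questions.

### 2.5 The lower bound

In Max-$k$-SAT we are given a set of clauses with at most $k$ literals each, and an integer $b$. We must decide whether some assignment falsifies at most $b$ clauses. The case $b=0$ is $k$-SAT.

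**Theorem 1** *Fix $d\ge2$, a mix, and $0<\varepsilon<1$. Suppose that the troubleshooting task can be solved in time*

$$\big(2^a(d+1)^q\big)^{1-\varepsilon}\,|I|^{O(1)}$$

*on all models of this mix in which every action costs 1 and $c_{CS}=2$. Then, for every $k$, Max-$k$-SAT on $n$ variables can be solved in time $O(2^{(1-\varepsilon')n})$, where $\varepsilon'=\varepsilon/(3\log_2(d+1))$. In particular, SETH fails.*

**Proof.** Put $\lambda=\log_2(d+1)$. Choose a constant $\ell$ so that $g=\lfloor\ell\lambda\rfloor\ge(1-\varepsilon/2)\ell\lambda$. Fix a map from $\{1,\dots,d,*\}^\ell$ onto $\{0,1\}^g$.

Given a formula on $n$ variables, let $t=\lfloor n/\lambda\rfloor$, $a=a(t)$, $q=t-a$ and $\nu=a+\lambda q$. Then $t\le\nu\le n$. Set $r=a-1$ and $m=\max(q-1,0)$.

Represent $r$ Boolean variables by $y_1,\dots,y_r$. Represent $g$ further Boolean variables by each of $\lfloor m/\ell\rfloor$ disjoint groups of $\ell$ variables $x_j$. The number of represented variables is

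$$n'=r+g\lfloor m/\ell\rfloor,\qquad(1-\varepsilon/2)\nu-O(1)\le n'\le n.$$

Enumerate the $2^{n-n'}$ assignments of the other Boolean variables. For each of them, a clause depends on at most $w=k\ell$ of the variables $x_j,y_i$. List as patterns the assignments of these variables that falsify the clause. Each falsified clause then corresponds to exactly one matched pattern. We obtain a pattern avoidance instance of polynomial size.

For each such instance, try all $d+1$ cyclic renamings of the values $\{1,\dots,d,*\}$, and all profiles. There are $2^{(\log n)^{O(1)}}$ combinations. If $m\ge1$ and a good assignment exists, some renaming gives it a value 1, so it has one of the profiles tried. If $m=0$, every assignment has the unique profile.

For each combination, build the model of Section 2.1. It has exactly $a$ actions and $q$ questions, using the Remark when $q=0$, and its size is polynomial in $n$. By Lemma 6, the Max-$k$-SAT instance is positive if and only if $ECR^\star<K$ for at least one of these models.

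The total time is

$$2^{\,n-n'+(1-\varepsilon)\nu+o(n)}\le2^{\,n-\varepsilon\nu/2+o(n)}\le2^{\,n-\varepsilon n/(2\lambda)+o(n)}.$$

This is $O(2^{(1-\varepsilon')n})$, and $\varepsilon'$ does not depend on $k$. □

## 3 Complexity with error-free questions

Here we use the following problem.

> **Hitting set:** Given nonempty subsets $E_1,\dots,E_M$ of an $n$-element set, find the least size $\tau$ of a set that meets all of them. Cygan et al. [4] proved that, under SETH, for every $\varepsilon>0$ there is a $k$ such that this cannot be done in time $O(2^{(1-\varepsilon)n})$, even when all $|E_i|\le k$.

**Theorem 2** *Assume SETH, and fix a mix and $\varepsilon>0$. The troubleshooting task cannot be solved in time $2^{(1-\varepsilon)(a+q)}|I|^{O(1)}$ on models of this mix, even if all questions are binary and all tables contain only zeros and ones.*

**Proof.** Let $\pi=1/(2n+3)$ and $c_{CS}=C=nM/\pi$. Take a fault $F_0$ of probability $1-\pi$, and faults $F_1,\dots,F_M$ of probability $\pi/M$ each.

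Every element $v$ becomes a step of cost 1. We make $a(n+1)-1$ of these steps actions and the rest questions. The step for $v$ has outcome *yes* exactly for the faults $F_i$ with $i\ge1$ and $v\in E_i$. One more action $A_0$, of cost $n+1$, repairs every fault except $F_0$.

Consider the strategy that performs the steps of a smallest hitting set, switches to $A_0$ after a positive answer, and gives up if all outcomes are negative. Its ECR is at most

$$(1-\pi)(C+\tau)+\pi(2n+1)<(1-\pi)(C+\tau+1).$$

For the lower bound, take any strategy and follow its path under $F_0$, which ends by giving up. If this path contains $A_0$ or a hitting set, then $ECR\ge(1-\pi)(C+\tau)$. Otherwise some $F_i$ with $i\ge1$ follows the same path, and

$$ECR\ge(1-\pi)C+\pi C/M=(1-\pi)C+n\ge(1-\pi)(C+\tau).$$

Hence $\tau\le\tau_0$ if and only if $ECR^\star<(1-\pi)(C+\tau_0+1)$. The model has $n+1$ steps, so the claim follows from [4]. □

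## 4 Consequences for solution methods

### 4.1 Heuristic search

Theorem 1 bounds the running time of branch & bound and $AO^\star$, as of any exact algorithm. A stronger hypothesis also bounds the number of nodes they expand, however much time is spent choosing those nodes.

An *optimistic estimate* is a polynomial-time computable function $\underline U$ of the model and the evidence such that $\underline U(\mathbf e)\le U(\mathbf e)$. The known-fault bound of [14], multiplied by $p(\mathbf e)$, is an example.

For a set $\mathcal E$ of expanded evidences, define $U_{\mathcal E}$ recursively. Outside $\mathcal E$ it equals $\underline U$. On $\mathcal E$ it is the larger of $\underline U$ and the right side of (1), evaluated with $U_{\mathcal E}$ in place of $U$. By induction, $U_{\mathcal E}\le U$.

Call $\mathcal E$ *sufficient* if $U_{\mathcal E}(\emptyset)=ECR^\star$. A search that proves optimality by backing up estimates must expand a sufficient set.

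The nondeterministic version of SETH, called NSETH [3], states that for every $\varepsilon>0$ there is a $k$ such that unsatisfiability of $k$-CNF formulas cannot be verified nondeterministically in time $O(2^{(1-\varepsilon)n})$.

**Corollary 1** *Assume NSETH. Fix $d$, a mix, an optimistic estimate and $\varepsilon>0$. Then there are models of this mix, with arbitrarily many steps, in which every sufficient set has more than $(2^a(d+1)^q)^{1-\varepsilon}$ elements.*

**Proof.** Suppose not. Run the reduction of Theorem 1 with $b=0$. For each model, guess a set $\mathcal E$ of at most the stated size and check that $U_{\mathcal E}(\emptyset)\ge K$.

To keep the numbers short, first round the estimates up to multiples of $1/\Delta$. They remain optimistic, since $U$ takes only such values, and sufficient sets remain sufficient.

All checks can succeed if and only if the formula is unsatisfiable. The time is as in Theorem 1, contradicting NSETH. □

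### 4.2 Decision trees from a table

The bound of Theorem 1 exceeds the number of joint outcomes. It therefore says something even when the distribution is written out in full.

> **Decision tree from a table:** There are $q$ independent, uniformly distributed binary tests with given costs. A table lists, for each of the $J=2^q$ outcome vectors, the probability that a binary class is *yes*. All numbers have at most $\beta$ bits and a common denominator. Compute the minimum, over decision trees that predict the class, of the expected test cost plus the probability of error.

Dynamic programming over the $3^q$ partial outcomes takes time $J^{\log_23}(q+\beta)^{O(1)}$. The same exponent appears in the algorithms for decision trees of Boolean functions given by truth tables [1, 5].

**Corollary 2** *Under SETH, for no $\varepsilon>0$ can this problem be solved in time $J^{\log_23-\varepsilon}(q+\beta)^{O(1)}$.*

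**Proof.** Take the models of Theorem 1 with $d=2$ and $a(t)=1$. Summing (4) over the outcome of $A_0$ shows that the answers are uniform and independent. Let the class be the outcome of $A_0$. Its table can be computed in time $J\,q^{O(1)}$, with $\beta=q^{O(1)}$.

Questions asked after $A_0$ only add cost, so we may ignore strategies that ask them. Read "perform $A_0$" as predicting *yes*, and "give up without it" as predicting *no*. In all four combinations of prediction and class, the cost of the action and the service call together equals

$$1+[A_0=no]+[\text{the prediction is wrong}].$$

Thus $ECR^\star$ exceeds the optimum of the table problem by the known constant $1+p(A_0=no)$.

The supposed algorithm would decide all these models in time $(J+J^{\log_23-\varepsilon})q^{O(1)}$. This is $3^{(1-\varepsilon'')q}q^{O(1)}$ for some $\varepsilon''>0$, and the proof of Theorem 1 then contradicts SETH. □

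The corollary uses the probabilities and costs in an essential way. It makes no claim about the unweighted truth-table problems of [1, 5].

## 5 Conclusions

Under SETH, the size of the coalesced decision tree gives the right worst-case exponent for exact single-fault troubleshooting. Each action contributes a factor 2. Each error-free question also contributes a factor 2, whereas a noisy question with $d$ answers contributes $d+1$.

The models in Theorem 1 have polynomially many faults, with a degree that depends on $k$ and $\varepsilon$. They use exponentially small probabilities and costs, and the gap in their optimal ECR is exponentially small. The theorem therefore leaves two questions open: whether a strategy within one percent of the optimum can be found with a base below 3 per binary question, and whether the base 3 is still needed when the number of faults is bounded.
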